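\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbf R}

\title{\bf Auxiliary Problem Principle with Varying Core Functions:\\
A Counterexample and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Zhu and Jiang (2015) introduced VAPP-AL, a linearized augmented Lagrangian method whose core function may change at every step. Their main theorem asserts convergence whenever the cores are uniformly strongly convex and uniformly smooth. We show that this theorem is false as stated: the method cycles on a one-dimensional problem, and divergence can occur whenever the two uniform constants differ. We then give a short proof of the theorem under one added hypothesis, that the increases of the cores are summable. This hypothesis is equivalent to an inequality that the original proof uses without valid justification. Our proof consists of one inequality for the primal step, one identity for the dual step and a compactness argument. It covers the whole original parameter range, allows a larger primal step, and yields ergodic and non-ergodic rates.
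\end{abstract}

\section{Introduction}
We study the convex program
\[
\mbox{(P):}\qquad \min_{u\in U}\ F(u):=G(u)+J(u)\qquad\mbox{s.t.}\quad Au=b,
\]
where $U\subset\RR^n$, $A\in\RR^{m\times n}$, $G$ is smooth and $J$ may be nonsmooth. In applications $U$ and $J$ split into blocks, but convergence does not depend on this. Given differentiable convex \emph{core functions} $K^k$, put
\[
D^k(u,v)=K^k(u)-K^k(v)-\langle\nabla K^k(v),u-v\rangle .
\]
Zhao, Zhu and Jiang \cite{ZZJ} proposed the following method, with parameters $\epsilon,\gamma,\rho>0$.

\medskip
\noindent\rule{\textwidth}{1.2pt}\\
{\bf VAPP-AL.} Choose $u^0\in U$ and $p^0\in\RR^m$. For $k=0,1,\dots$, compute
\begin{align}
u^{k+1}&=\arg\min_{u\in U}\ \langle\nabla G(u^k),u\rangle+J(u)+\langle p^k+\gamma(Au^k-b),Au\rangle+\frac1\epsilon D^k(u,u^k),\label{primal}\\
p^{k+1}&=p^k+\rho(Au^{k+1}-b).\label{dual}
\end{align}
\noindent\rule{\textwidth}{1.2pt}
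\medskip

\noindent Their main result \cite[Theorem 2]{ZZJ} claims that, under Assumptions \ref{a1} and \ref{a2} below, $(u^k,p^k)$ converges to a saddle point of the Lagrangian provided that
\begin{equation}\label{old}
\epsilon<\frac{\beta^k}{B_G+\gamma\|A\|^2}\ \mbox{ for all }k,\qquad \rho<(1+\delta)\gamma\ \mbox{ for some }\delta\in(0,1].
\end{equation}
Here $\beta^k$ is the strong convexity constant of $K^k$, and $B_G$ is the Lipschitz constant of $\nabla G$. Three lines of work are closest to this claim.

\begin{itemize}
\item {\bf Fixed core functions}\\
The method with $K^k\equiv K$ is due to Cohen and Zhu \cite{CZ}. Zhao and Zhu \cite{ZZ} extend it to nonlinear cone constraints, with $\rho=\gamma$ and a nonincreasing step $\epsilon^k$ bounded away from zero.

\item {\bf Variable metric methods}\\
Summable growth of the metric is a standard hypothesis. See Combettes and V\~u \cite{CV} for quadratic metrics, and B\`ui and Combettes \cite{BC} for Bregman distances. Gon\c{c}alves, Alves and Melo \cite{GAM} analyze ADMM with varying quadratic metrics and $\rho/\gamma<(1+\sqrt5)/2$, by reduction to a hybrid proximal extragradient framework.

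\item {\bf Enlarged step sizes}\\
For $G=0$ and a fixed quadratic core, He, Ma and Yuan \cite{HMY} showed that the factor $\gamma$ in front of $\|A\|^2$ can be lowered to $(2\gamma+\rho)/4$, and no further. Chen, Li, Sun and Toh \cite{CLST} treat indefinite proximal terms together with a smooth term. Banert, Upadhyaya and Giselsson \cite{BUG} obtain the bound of \cite{HMY} for the general Chambolle--Pock method, using a Lyapunov function of two consecutive iterates.
\end{itemize}

This paper has two goals. The first is to show that \emph{the claim of \cite{ZZJ} is false, so that no proof at its printed strength exists}. The second is to prove, as briefly as we can, the statement obtained by adding the hypothesis that the argument of \cite{ZZJ} needs (Assumption \ref{a3}).

Our proof is of Fej\'er type, like that of \cite{ZZJ}. We take the hypothesis from \cite{CV,BC}, the constant $(2\gamma+\rho)/4$ from \cite{HMY}, and the form of the Lyapunov function and the closing compactness argument from \cite{ZZJ}. The simplification comes from giving the squared residual the weight $\rho/4$ in that function, in place of $\gamma/2$. The dual step then becomes a single exact identity, which is a compact form of the cross-term estimates used for indefinite proximal terms \cite{HMY,CLST}. It handles all $\rho<2\gamma$ at once. No parameter $\delta$, case distinction, operator reformulation or external convergence theorem is needed.

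Section 2 contains the assumptions and the counterexamples, Section 3 the convergence proof, and Section 4 the rates.

\section{VAPP-AL and Its Core Functions}
\subsection{Preliminaries}
Vectors carry the Euclidean norm and matrices the spectral norm. The set $U$ is closed and convex, and $m\ge1$.

\begin{assumption}\label{a1}
(i) $J$ is proper, convex and lower semicontinuous, and $U\cap\operatorname{dom}J\ne\emptyset$.
(ii) $G$ is convex and differentiable on $U$, with $B_G$-Lipschitz gradient.
(iii) $F$ is coercive on $U$, or $U$ is bounded.
(iv) $b$ is an interior point of $A(U\cap\operatorname{dom}J)$.
\end{assumption}

Let $L(u,p)=F(u)+\langle p,Au-b\rangle$. A pair $(u^*,p^*)\in U\times\RR^m$ is a saddle point of $L$ if and only if
\begin{equation}\label{saddle}
Au^*=b\qquad\mbox{and}\qquad F(u^*)\le L(u,p^*)\quad\mbox{for all }u\in U.
\end{equation}
Such a pair exists. Indeed, (P) has a solution $u^*$ by (iii) and (iv). The convex function $y\mapsto\inf\{F(u):u\in U,\ Au=y\}$ is finite near $b$, so it has a subgradient $-p^*$ at $b$, and this gives \eqref{saddle}.

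In \cite{ZZJ}, (iv) is written with $A(U)$, which is the same condition when $J$ is finite on $U$. The difference is immaterial below, because we use (iii) and (iv) only to know that a saddle point exists and that $A\ne0$.

\subsection{Assumptions on the core functions}
\begin{assumption}\label{a2}
On $U$, each $K^k$ is $\beta^k$-strongly convex with $B^k$-Lipschitz gradient. Moreover $\beta:=\inf_k\beta^k>0$ and $B:=\sup_kB^k<\infty$.
\end{assumption}

In particular, $\frac\beta2\|u-v\|^2\le D^k(u,v)\le\frac B2\|u-v\|^2$ on $U\times U$, and \eqref{primal} has a unique solution.

The proof in \cite{ZZJ} begins by choosing weights with $0<\delta\le m^{k+1}\le(\beta/B)m^k\le1$; see \cite[(40)]{ZZJ}. If $\beta<B$, these inequalities force $m^k\to0$, so the weights do not exist. What the rest of that proof uses is the consequence \cite[(41)]{ZZJ}, namely
\begin{equation}\label{weights}
m^{k+1}D^{k+1}\le m^kD^k\ \mbox{ on }U\times U,\qquad 1\ge m^0\ge m^1\ge\dots\ge\delta>0 .
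\end{equation}
We state this as a hypothesis, in a form that is easier to check.

\begin{assumption}\label{a3}
There are $\eta_k\ge0$ with $\sum_k\eta_k<\infty$ such that
\[
D^{k+1}(u,v)\le D^k(u,v)+\frac{\eta_k}2\|u-v\|^2\qquad\mbox{for all }u,v\in U\mbox{ and all }k.
\]
\end{assumption}

Under Assumption \ref{a2}, this is equivalent to the existence of weights satisfying \eqref{weights}. Given the weights, take $\eta_k=B(m^k-m^{k+1})/\delta$. Given the $\eta_k$, take $m^k=\prod_{j<k}(1+\eta_j/\beta)^{-1}$.

Assumption \ref{a3} holds with $\eta_k=0$ if $\beta=B$, or if the cores differ by affine functions. The latter case includes the fused LASSO and dual SVM cores of \cite[Section 2.3]{ZZJ} and the Jacobian cores of \cite[Section 5]{ZZJ}. The assumption is not automatic for the Newton type core proposed there.

\subsection{Examples of divergence}\label{sec:ex}
\begin{example}\label{ex}
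Let $n=m=1$, $U=[-10,10]$, $G=J=0$, $A=1$ and $b=0$. The only saddle point is $(0,0)$. Take $\epsilon=\gamma=\rho=1$ and $K^k(u)=\frac{c_k}2u^2$, where $c_k$ repeats the values $6,10,13,5,2,2$. Assumptions \ref{a1} and \ref{a2} hold with $B_G=0$ and $\beta^k=B^k=c_k$, and \eqref{old} holds for every $\delta\in(0,1]$. As long as the resulting point lies in $U$, the method reads
\[
u^{k+1}=u^k-\frac{u^k+p^k}{c_k},\qquad p^{k+1}=p^k+u^{k+1}.
\]
Starting from $(6,0)$ we obtain
\[
\begin{array}{c|rrrrrrr}
k&0&1&2&3&4&5&6\\ \hline
u^k&6&5&4&3&0&-6&-6\\
p^k&0&5&9&12&12&6&0\\
c_k&6&10&13&5&2&2&6
\end{array}
\]
Thus $(u^6,p^6)=-(u^0,p^0)$. By linearity the iterates have period $12$, so they do not converge. This disproves \cite[Theorem 2]{ZZJ}. Every step has length at least $3$, so it also disproves the non-ergodic rate \cite[Theorem 4]{ZZJ}.
\end{example}

Neither smaller steps nor a ratio $B/\beta$ close to one can save the claim. The mechanism is the familiar one of switching between two stable spirals \cite{Lib}.

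\begin{proposition}\label{prop}
Let $0<\beta<B$, $\epsilon>0$ and $0<\rho<2\gamma$ be arbitrary. There are a strongly convex problem and cores with these constants, satisfying Assumptions \ref{a1} and \ref{a2} and condition \eqref{old}, for which VAPP-AL has an unbounded orbit.
\end{proposition}

\begin{proof}
Take $U=\RR$, $J=0$, $G(u)=\frac{a^2}2u^2$, $A=a$ and $b=0$. For small $a>0$, condition \eqref{old} holds with $\delta=1$. A step with the core $\frac c2u^2$, where $c\in\{\beta,B\}$, multiplies $(u,p)^\top$ by a matrix
\[
T_c=I+aN_c+O(a^2),\qquad N_c=\begin{pmatrix}0&-\epsilon/c\\ \rho&0\end{pmatrix}.
\]
We have $N_c^2=-\omega_c^2I$ with $\omega_c=\sqrt{\epsilon\rho/c}$. Put $n_c=\lceil\pi/(2a\omega_c)\rceil$. As $a\to0$,
\[
T_c^{\,n_c}\to\exp\Big(\frac{\pi N_c}{2\omega_c}\Big)=\frac{N_c}{\omega_c},
\qquad\mbox{hence}\qquad
T_B^{\,n_B}T_\beta^{\,n_\beta}\to-\begin{pmatrix}\sqrt{\beta/B}&0\\0&\sqrt{B/\beta}\end{pmatrix}.
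\]
So for small $a$ this product has spectral radius greater than one. Alternating $n_\beta$ steps with $c=\beta$ and $n_B$ steps with $c=B$ gives an unbounded orbit from some initial point.
\end{proof}

\section{Convergence Analysis for VAPP-AL}
The corrected form of the theorem is as follows.

\begin{theorem}\label{main}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold, and suppose that
\begin{equation}\label{new}
0<\rho<2\gamma\qquad\mbox{and}\qquad \nu:=\frac\beta\epsilon-B_G-\frac{2\gamma+\rho}4\|A\|^2>0.
\end{equation}
Then the sequence $(u^k,p^k)$ generated by VAPP-AL converges to a saddle point of $L$ on $U\times\RR^m$. In particular, this is true for all parameters satisfying \eqref{old}.
\end{theorem}

The last sentence holds because \eqref{old} gives $\rho<2\gamma$ and $\beta/\epsilon\ge B_G+\gamma\|A\|^2$, so that $\nu\ge\frac{2\gamma-\rho}4\|A\|^2>0$. This includes the case in which the strict inequality in \eqref{old} is not uniform in $k$.

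Write
\[
w^k=(u^k,p^k),\qquad r^k=Au^k-b,\qquad q^k=p^k+\gamma r^k,\qquad d^k=u^{k+1}-u^k.
\]
For any saddle point $(u^*,p^*)$ and $w=(u,p)\in U\times\RR^m$, define
\[
\Lambda^k(w)=\frac1\epsilon D^k(u^*,u)+\frac1{2\rho}\|p-p^*\|^2-\frac\rho4\|Au-b\|^2 .
\]
Since $Au-b=A(u-u^*)$ and $\frac\rho2\le\frac{2\gamma+\rho}4$, we have
\begin{equation}\label{bounds}
\frac\nu2\|u-u^*\|^2+\frac1{2\rho}\|p-p^*\|^2\ \le\ \Lambda^k(w)\ \le\ \frac B{2\epsilon}\|u-u^*\|^2+\frac1{2\rho}\|p-p^*\|^2 .
\end{equation}
One lemma is needed.

\begin{lemma}\label{lem}
Under Assumptions \ref{a1} and \ref{a2} and condition \eqref{new}, $\Lambda^k(w^{k+1})\le\Lambda^k(w^k)-s_k$, where
\[
s_k=\big[L(u^{k+1},p^*)-F(u^*)\big]+\frac\nu2\|d^k\|^2+\frac{2\gamma-\rho}8\|r^{k+1}+r^k\|^2
\]
is a sum of three nonnegative terms.
\end{lemma}

\begin{proof}
Nonnegativity follows from \eqref{saddle} and \eqref{new}. For $u\in U$, the optimality condition of \eqref{primal}, and the convexity and smoothness of $G$, give respectively
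\begin{align*}
J(u^{k+1})-J(u)+\langle\nabla G(u^k)+A^\top q^k,u^{k+1}-u\rangle&\le\tfrac1\epsilon\langle\nabla K^k(u^{k+1})-\nabla K^k(u^k),u-u^{k+1}\rangle,\\
G(u^{k+1})-G(u)-\langle\nabla G(u^k),u^{k+1}-u\rangle&\le\tfrac{B_G}2\|d^k\|^2 .
\end{align*}
Their sum is
\begin{equation}\label{P}
L(u^{k+1},q^k)-L(u,q^k)\le\frac1\epsilon\langle\nabla K^k(u^{k+1})-\nabla K^k(u^k),u-u^{k+1}\rangle+\frac{B_G}2\|d^k\|^2 .
\end{equation}
Put $u=u^*$. By the definition of $D^k$, the inner product equals $D^k(u^*,u^k)-D^k(u^*,u^{k+1})-D^k(u^{k+1},u^k)$; this is the three-point identity of \cite{CT}. Hence
\begin{equation}\label{Pstar}
\begin{split}
&\big[L(u^{k+1},p^*)-F(u^*)\big]+\langle q^k-p^*,r^{k+1}\rangle\\
&\qquad\le\frac1\epsilon\big[D^k(u^*,u^k)-D^k(u^*,u^{k+1})\big]-\frac12\Big(\frac\beta\epsilon-B_G\Big)\|d^k\|^2 .
\end{split}
\end{equation}
Let $Q_k=\frac1{2\rho}\|p^k-p^*\|^2-\frac\rho4\|r^k\|^2$. By \eqref{dual},
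\[
Q_{k+1}-Q_k=\langle p^k-p^*,r^{k+1}\rangle+\frac\rho4\big(\|r^{k+1}\|^2+\|r^k\|^2\big).
\]
Expanding the two squares below therefore verifies the identity
\begin{equation}\label{D}
\langle q^k-p^*,r^{k+1}\rangle=Q_{k+1}-Q_k+\frac{2\gamma-\rho}8\|r^{k+1}+r^k\|^2-\frac{2\gamma+\rho}8\|r^{k+1}-r^k\|^2 .
\end{equation}
Insert \eqref{D} into \eqref{Pstar} and use $\|r^{k+1}-r^k\|\le\|A\|\,\|d^k\|$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
Assumption \ref{a3} and \eqref{bounds} give $\Lambda^{k+1}\le(1+\frac{\eta_k}{\epsilon\nu})\Lambda^k$. The products $M_k=\prod_{j\ge k}(1+\frac{\eta_j}{\epsilon\nu})$ satisfy $1\le M_k\le M_0<\infty$. So by Lemma \ref{lem},
\begin{equation}\label{mono}
M_{k+1}\Lambda^{k+1}(w^{k+1})\le M_k\Lambda^k(w^{k+1})\le M_k\Lambda^k(w^k)-s_k .
\end{equation}
By \eqref{bounds} and \eqref{mono}, $(w^k)$ is bounded and $\sum_ks_k<\infty$. Thus $d^k\to0$ and $2r^{k+1}=(r^{k+1}+r^k)+Ad^k\to0$.

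Let $w^k\to(\bar u,\bar p)\in U\times\RR^m$ along a subsequence. Then $A\bar u=b$, and along this subsequence $u^{k+1}\to\bar u$ and $q^k\to\bar p$. For fixed $u\in U$, the right side of \eqref{P} tends to zero, because $\|\nabla K^k(u^{k+1})-\nabla K^k(u^k)\|\le B\|d^k\|$. Lower semicontinuity gives $F(\bar u)\le L(u,\bar p)$. So $(\bar u,\bar p)$ is a saddle point by \eqref{saddle}.

Now define $\Lambda^k$ with $(u^*,p^*)=(\bar u,\bar p)$. The sequence $M_k\Lambda^k(w^k)$ is nonincreasing by \eqref{mono}, and it tends to zero along the subsequence by the upper bound in \eqref{bounds}. Hence it tends to zero, and the lower bound in \eqref{bounds} gives $w^k\to(\bar u,\bar p)$.
\end{proof}

\begin{remark}
As is known from \cite{HMY,BUG}, the factor $(2\gamma+\rho)/4$ cannot be lowered. In the problem of Example \ref{ex}, take $K^k(u)=\frac\beta2u^2$ with $\beta/\epsilon=(2\gamma+\rho)/4$. Then $w^k=(-1)^k(1,\rho/2)$ is an orbit.
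\end{remark}

\section{Complexity Analysis in Ergodic and Non-Ergodic Sense}
The rates follow directly from \eqref{mono}.

\begin{theorem}\label{rates}
Under the hypotheses of Theorem \ref{main}, fix a saddle point $(u^*,p^*)$. Put $C=M_0\Lambda^0(w^0)$ and $\bar u_t=\frac1t\sum_{k=1}^tu^k$ for $t\ge1$. Then
\begin{itemize}
\item[(i)] $\displaystyle\|A\bar u_t-b\|\le\frac{\sqrt{8C/\rho}}t$ \ and \ $\displaystyle|F(\bar u_t)-F(u^*)|\le\frac{C+\|p^*\|\sqrt{8C/\rho}}t$;
\item[(ii)] $\displaystyle\min_{0\le k\le t}\|w^{k+1}-w^k\|^2=o(1/t)$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{bounds} and \eqref{mono}, $\sum_ks_k\le C$ and $\|p^k-p^*\|^2\le2\rho C$ for all $k$.

(i) Summing \eqref{dual} gives $A\bar u_t-b=(p^t-p^0)/(\rho t)$, which proves the first bound. By \eqref{saddle} and convexity,
\[
0\le F(\bar u_t)-F(u^*)+\langle p^*,A\bar u_t-b\rangle\le\frac1t\sum_{k<t}s_k\le\frac Ct,
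\]
which proves the second.

(ii) Since $p^{k+1}-p^k=\frac\rho2(r^{k+1}+r^k+Ad^k)$, the series $\sum_k\|w^{k+1}-w^k\|^2$ converges. The minimum is at most $\frac2t\sum_{k\ge t/2}\|w^{k+1}-w^k\|^2$, which is $o(1/t)$.
\end{proof}

\section{Conclusion}
Uniform strong convexity and smoothness of the cores do not make VAPP-AL converge. By Proposition \ref{prop} and Theorem \ref{main}, the statement of \cite[Theorem 2]{ZZJ} is valid for all cores with given constants $\beta$ and $B$ if and only if $\beta=B$. Under Assumption \ref{a3}, which is equivalent to the inequality \eqref{weights} on which the original proof relies, the full conclusion follows from \eqref{P} and \eqref{D}, in a larger parameter range. We do not know whether summability in Assumption \ref{a3} can be replaced by a weaker decay condition on $\eta_k$.

\begin{thebibliography}{99}
\bibitem{BUG} Banert, S., Upadhyaya, M., \& Giselsson, P. (2023). The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998.
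\bibitem{BC} B\`ui, M. N., \& Combettes, P. L. (2019). Bregman forward-backward operator splitting. arXiv:1908.03878.
\bibitem{CT} Chen, G., \& Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. {\sl SIAM Journal on Optimization, 3}(3), 538--543.
\bibitem{CLST} Chen, L., Li, X., Sun, D., \& Toh, K.-C. (2018). On the equivalence of inexact proximal ALM and ADMM for a class of convex composite programming. arXiv:1803.10803.
\bibitem{CZ} Cohen, G., \& Zhu, D. L. (1984). Decomposition coordination methods in large scale optimization problems. The nondifferentiable case and the use of augmented Lagrangians. {\sl Advances in Large Scale Systems, 1}, 203--266.
\bibitem{CV} Combettes, P. L., \& V\~u, B. C. (2012). Variable metric quasi-Fej\'er monotonicity. arXiv:1206.5705.
\bibitem{GAM} Gon\c{c}alves, M. L. N., Alves, M. M., \& Melo, J. G. (2017). Pointwise and ergodic convergence rates of a variable metric proximal ADMM. arXiv:1702.06626.
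\bibitem{HMY} He, B., Ma, F., \& Yuan, X. (2020). Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems. {\sl IMA Journal of Numerical Analysis, 40}, 1188--1216.
\bibitem{Lib} Liberzon, D. (2003). {\sl Switching in Systems and Control}. Birkh\"auser, Boston.
\bibitem{ZZ} Zhao, L., \& Zhu, D. (2018). First-order primal-dual method for nonlinear convex cone programming. arXiv:1801.00261.
\bibitem{ZZJ} Zhao, L., Zhu, D., \& Jiang, B. (2015). Auxiliary problem principle of augmented Lagrangian with varying core functions for large-scale structured convex problems. arXiv:1512.04175.
\end{thebibliography}
\end{document}
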